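# The Ramanujan property in random networks with Poisson, exponential, and power-law degrees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Message passing assigns to a single finite network a spectrum with sharp edges. We ask whether those edges bound the true eigenvalues other than the leading one, that is, whether the network is Ramanujan. We consider supercritical configuration models with independent degrees and with self-edges and multiedges erased. For Poisson-like or exponential tails, and for power laws with exponent above 3, we prove that with high probability the bound fails exactly when the two shortest cycles through the largest hub both have even length. The probability of being Ramanujan is then given by an explicit formula and has no limit. For the Erdős–Rényi graph with mean degree 5 it oscillates between about 0.56 and 0.85. For power laws it tends to one when the exponent lies in $(5/2,3]$ and to zero when it lies in $(2,5/2)$.

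## I. Introduction

The edge of the spectral band is the usual benchmark for deciding whether an eigenvalue of a network signals large-scale structure. Newman, Zhang, and Nadakuditi [1], like Rogers *et al.* [2], calculate network spectra by message passing. They find close agreement with direct diagonalization of the same network, and within a degree-based approximation they derive bounds on the band edge. When degrees are unbounded the edge moves to infinity as the network grows, but on any one network it has a definite value $\Lambda$.

In this paper we ask whether $\Lambda$ is actually a bound. Do all eigenvalues of the network, apart from the leading one, lie in $[-\Lambda,\Lambda]$? Since $\Lambda$ is the spectral radius of the network's own universal cover, this is the Ramanujan property as Greenberg defined it for irregular graphs [3,4]. We answer the question for the erased configuration model with light-tailed degrees, in a sense defined below, and with power-law degrees of any exponent $\alpha>2$ except $5/2$, assuming that a giant component exists. We do not treat bounded degree distributions.

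Much is known when the universal cover stays fixed as the network grows. Friedman [5] showed that random regular graphs are Ramanujan up to an error $o(1)$, and Huang, McKenzie, and Yau [6] showed that they are exactly Ramanujan with limiting probability about 69%. Bordenave and Collins [7] extended Friedman's theorem to random lifts of a fixed graph, for which Huang and Xu [8] have proved a local law. For networks with hubs, Krivelevich and Sudakov [9] and Chung, Lu, and Vu [10] found the leading eigenvalue to first order. Alt, Ducatez, and Knowles [11] and Hiesmayr and McKenzie [12] obtained finer expansions for sparse Erdős–Rényi graphs. We borrow the decomposition into stars from Ref. [9] and the ranking of hubs by their second neighbors from Refs. [11,12]. These expansions cannot decide our question, because in the Erdős–Rényi graph the extreme eigenvalues turn out to differ from $\pm\Lambda$ by less than any power of $1/n$. The oscillations we find have the same origin as those found in network distances by van der Hofstad *et al.* [13]. We know of no earlier calculation of the Ramanujan probability for these models.

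The paper is organized as follows. In Section II we derive an exact criterion for a network with a dominant hub. In Section III we apply it to degree distributions with finite variance, and in Section IV to those with infinite variance. Section V gives examples and Section VI our conclusions.

## II. Band edge of a single network

Let $G$ be a simple network with adjacency matrix $\mathbf A$ and eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, and let $N_v$ be the set of neighbors of $v$. With $g^{uv}=zh^{uv}$, the message passing equations of Ref. [1] are

$$
g^{uv}=\frac1{z-\sum_{w\in N_v\setminus u}g^{vw}},\qquad R_u=\frac1{z-\sum_{v\in N_u}g^{uv}},\tag{1}
$$

and the spectral density is $-\operatorname{Im}\sum_uR_u/n\pi$.

These equations count the closed walks that shrink to a point when backtracking steps are deleted. Such walks are the closed walks of the *universal cover*, the tree of nonbacktracking walks from a fixed node, with one tree for each component. If $\tilde{\mathbf A}$ is the adjacency operator of the cover, then $R_u$ is the diagonal element of $(z-\tilde{\mathbf A})^{-1}$ at any copy of $u$. The message $g^{uv}$ is the corresponding element at $v$ when the edge to $u$ is cut.

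The band edges are therefore $\pm\Lambda$, where $\Lambda=\Lambda(G)=\|\tilde{\mathbf A}\|\le\lambda_1$. For real $z=x>\Lambda$ and a node $v$ of degree at most $d_v$,

$$
\frac1x\le g^{uv}\le R_v\le\frac1{x-\Lambda},\qquad xR_v=1+R_v\sum_{w\in N_v}g^{vw}\le1+\frac{d_v}{(x-\Lambda)^2}.\tag{2}
$$

We call $G$ *Ramanujan* if $\lambda_2\le\Lambda$ and $\lambda_n\ge-\Lambda$. The customary exception for bipartite graphs will not arise, since the relevant component of our random networks contains odd cycles with high probability.

### A. Excursions from a hub

Fix a node $o$. Let $G'$ be the network with $o$ removed and $\mathbf A'$ its adjacency matrix, and suppose that

$$
\lambda_1(G')<\Lambda(G).\tag{3}
$$

Then $\Lambda$ is attained on the component of $o$. By interlacing, $\lambda_2<\Lambda$ and $\lambda_{n-1}>-\Lambda$, so only $\lambda_n$ is in doubt. From now on we put $x=\Lambda(G)$, and $g^{uv}$ and $R_v$ refer to $G'$ at $z=x$.

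An *excursion* of length $|\gamma|=\ell$ is a nonbacktracking walk $\gamma=(o,v_1,\dots,v_{\ell-1},o)$ with every $v_i\ne o$. Give weight $x^{-k}$ to a walk that visits $k$ nodes, counted with repetition. The walks in $G'$ that reduce to $(v_1,\dots,v_{\ell-1})$ have total weight

$$
t_\gamma=R_{v_1}g^{v_1v_2}\cdots g^{v_{\ell-2}v_{\ell-1}},\qquad x^{1-\ell}\le t_\gamma\le\prod_iR_{v_i}.\tag{4}
$$

An excursion and its reverse have the same weight. If $\mathbf b$ is the indicator vector of $N_o$, the Schur complement of $x\mp\mathbf A$ on the node $o$ is

$$
s_\pm=x-\mathbf b^T(x\mp\mathbf A')^{-1}\mathbf b=x-\sum_{v\in N_o}R_v-\sum_\gamma(\pm1)^{|\gamma|}t_\gamma,\tag{5}
$$

where the sum converges by Eq. (3).

Now make the same calculation on the cover. The copies of $o$ are indexed by the fundamental group of $G$ at $o$, and removing them leaves copies of the trees that cover $G'$. The Schur complement of $x-\tilde{\mathbf A}$ on the copies of $o$ is thus

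$$
x-\sum_{v\in N_o}R_v-\mathbf L,\qquad \mathbf L=\sum_\gamma t_\gamma\mathbf U_\gamma,
$$

where $\mathbf U_\gamma$ is the unitary operator of translation by $\gamma$ in the group. Because $x=\Lambda$, this complement is nonnegative and not invertible. Since $\mathbf L$ has nonnegative entries, it follows that $x-\sum_{v\in N_o}R_v=\|\mathbf L\|$. Substituting in Eq. (5) gives our criterion.

**Lemma 1.** *If Eq. (3) holds, then $G$ is Ramanujan if and only if*

$$
\sum_\gamma(-1)^{|\gamma|}t_\gamma\le\Bigl\|\sum_\gamma t_\gamma\mathbf U_\gamma\Bigr\|.\tag{6}
$$

*Moreover, $\lambda_1$ and $-\lambda_n$ both lie within $2\sum_\gamma t_\gamma$ of $\Lambda$.*

For the last statement, note that $|s_\pm|\le2\sum_\gamma t_\gamma$. Wherever $y\mp\mathbf A'$ is positive definite, the function $y-\mathbf b^T(y\mp\mathbf A')^{-1}\mathbf b$ has slope at least one, and it is nonnegative exactly when $y\mp\mathbf A$ is positive semidefinite.

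When longer excursions are much lighter than shorter ones, Eq. (6) reduces to a question of parity.

**Lemma 2.** *Assume Eq. (3). Suppose the two shortest excursions, up to reversal, are cycles $\sigma_1,\sigma_2$ that meet only at $o$, with $|\sigma_1|\le|\sigma_2|$ and weights $t_1,t_2$. Suppose also that $\sum_{|\gamma|>|\sigma_i|}t_\gamma\le t_i/4$ for $i=1,2$. Then $G$ fails to be Ramanujan if and only if both cycles have even length.*

*Proof.* If $|\sigma_1|$ is odd, the left side of Eq. (6) is negative. If $|\sigma_1|$ is even and $|\sigma_2|$ is odd, the left side is at most $2t_1-2t_2+t_2/4$, while the right side is at least $t_1\|\mathbf U_{\sigma_1}+\mathbf U_{\sigma_1}^*\|=2t_1$.

Suppose both lengths are even, and put $t=\min(t_1,t_2)$. All excursions of length at most $|\sigma_2|$ are then even. If their total weight is $W$, the left side is at least $W-t/4$. The two cycles generate a free group of rank two, so by Kesten's theorem [14] the sum of their four translation operators has norm $2\sqrt3$. The right side is therefore at most $W-(4-2\sqrt3)t+t/4$, which is smaller than $W-t/4$. ∎

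### B. The configuration model

Draw degrees $d_1,\dots,d_n$ independently from a distribution $p_k$, adding one to $d_n$ if necessary to make their sum $M$ even. Pair the $M$ half-edges uniformly at random, then delete self-edges and merge multiedges to obtain $G$. The symbol $d_v$ always means the assigned degree. We write

$$
c=\sum_kkp_k,\qquad \kappa=\frac1c\sum_kk(k-1)p_k,\qquad \Delta=\max_vd_v,\qquad S_v=\sum_{w\in N_v}(d_w-1).
$$

The *hub* $o$ is the node of degree $\Delta$, with ties broken in favor of the largest $S_v$. We consider two kinds of distribution.

- **Light tails:** $p_{k+1}/p_k\sim Bk^{-a}$, where either $a,B>0$, or $a=0$ and $0<B<1$. Examples are the Poisson and geometric distributions and power laws with an exponential cutoff.
- **Power laws:** $\sum_{j\ge k}p_j\sim Bk^{1-\alpha}$ with $B>0$ and $\alpha>2$.

"With high probability" (whp) means with probability tending to one. To prove such a statement we may discard an event of arbitrarily small fixed probability. The positive constants $C$ and $\eta$ may depend on that probability and on $p_k$, and may change from line to line.

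We use some standard properties of independent samples. For light tails, $\Delta\sim\log n/(a\log\log n)$ if $a>0$ and $\Delta\sim\log n/\log(1/B)$ if $a=0$. In both cases $\log n/\Delta=O(\log\Delta)$, and for fixed $\epsilon\in(0,1)$ there are $n^{1-\epsilon+o(1)}$ nodes of degree at least $\epsilon\Delta$. For power laws, $\Delta$ is of order $n^{1/(\alpha-1)}$, the number of nodes of degree at least $\epsilon\Delta$ is bounded in probability, and the second largest degree lies between $\Delta/C$ and $(1-1/C)\Delta$.

Expectations below are conditional on the degrees. Any $m$ disjoint pairs of half-edges are all joined with probability $1/[(M-1)(M-3)\cdots(M-2m+1)]$. This is always at most $(3/M)^m$, and equals $(1+o(1))M^{-m}$ when $m=O(\log n)$.

For both kinds of distribution, whp every subgraph $H$ of $G$ satisfies

$$
\Lambda(H)\le\sqrt{\Delta_H}+o(\sqrt\Delta),\tag{7}
$$

where $\Delta_H$ is its largest degree. To see this, fix $\epsilon$ and mark the nodes with $d_v\ge\epsilon\Delta$. Every node has boundedly many marked neighbors. For power laws this is immediate, and for light tails the expected number of nodes with $j$ marked neighbors is at most $n^{1-j\epsilon+o(1)}$.

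Root each tree in the cover of $H$. The edges from marked parents to unmarked children form disjoint stars, with norm at most $\sqrt{\Delta_H}$. The other edges form a forest with degrees at most $\epsilon\Delta$, and hence norm at most $2\sqrt{\epsilon\Delta}$. Since $\epsilon$ is arbitrary, Eq. (7) follows.

## III. Degrees with finite variance

**Theorem 1.** *Suppose $p_k$ has a light tail, or a power-law tail with $\alpha>3$, and that $\kappa>1$. Then whp:*

1. *$\lambda_2<\Lambda$, and $\lambda_1$ and $-\lambda_n$ differ from $\Lambda$ by less than any fixed power of $1/n$.*
2. *$G$ fails to be Ramanujan if and only if the two shortest cycles through $o$ both have even length.*

*Given the degrees, the probability that $G$ is Ramanujan is $1-\Phi(u)$, up to an error that tends to zero in probability. Here $u=\Delta^2/[2c(\kappa-1)n]$ and*

$$
\Phi(u)=\sum_{j\in\mathbb Z}\varphi(u\kappa^{2j+1}),\qquad \varphi(y)=\Bigl(1+\frac y{\kappa+1}\Bigr)e^{-y}-\Bigl(1+\frac{\kappa^2y}{\kappa+1}\Bigr)e^{-\kappa y}.\tag{8}
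$$

We prove this by verifying the hypotheses of Lemma 2. The shortest cycles through the hub will have length close to

$$
\ell_0=\lfloor\log_\kappa(n/\Delta^2)\rfloor,
$$

which is of order $\log n$.

### A. Counting subgraphs

Whp we have $M\sim cn$, $\Delta\le n^{1/2-\eta}$, and $\sum_vd_v(d_v-1)/M=\kappa+O(n^{-\eta})$. Consider the expected number of copies of a subgraph with $O(\log n)$ edges. Up to an overall factor $1+o(1)$, each edge contributes $1/M$, a freely chosen node with $j\ge2$ edges contributes at most $\kappa M\Delta^{j-2}$, and a prescribed node with $j$ edges contributes at most $\Delta^j$. We count before erasure, treating self-edges and double edges as cycles.

A minimal connected graph with $m$ edges and two independent cycles has one of $O(m^2)$ shapes. Each shape has $O(\kappa^m\Delta^2/n)$ expected copies. Hence, for $r=\lfloor\eta\log n\rfloor$ with $\eta$ small, whp no ball of radius $r$ contains two cycles. Two nodes are then joined by at most two nonbacktracking walks of any given length up to $r$. Cutting longer walks into pieces gives

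$$
\#\{\text{nonbacktracking walks with }m\text{ nodes}\}\le n(2n)^{1+m/r}\le2n^2C^m.\tag{9}
$$

Call a node *large* if $d_v>\Delta/\log\Delta$. The quantity $\zeta=\sum_{v\text{ large}}d_v^2/M$ is smaller than any power of $1/\log n$, and consequently $\sum_vd_v^3/M=o(\Delta)$. We claim that whp

$$
o\text{ has }\Delta\text{ distinct neighbors, none of them large, and }S_o\sim\kappa\Delta.\tag{10}
$$

For power laws, $o$ is determined by the degrees. A self-edge or multiedge at $o$ has probability $O(\Delta^2/n)$, and a large neighbor has probability $O(\zeta\log\Delta)$. The total excess degree reached by its half-edges has mean $\sim\kappa\Delta$ and variance $o(\Delta^2)$, which gives Eq. (10).

For light tails other nodes compete with the hub. Call a node $v\ne o$ a *rival* if $d_v\ge0.9\Delta$. We need three facts, each true whp, the last of which includes Eq. (10).

**(a)** *Copies of rivals in the cover are more than $r$ steps apart.* Otherwise there is a path of at most $r$ edges between two rivals, or a connected subgraph of at most $r$ edges containing a rival and a cycle. There are $n^{0.1+o(1)}$ rivals, so the expected number of minimal such subgraphs is at most $\kappa^rn^{-0.8+o(1)}$. This tends to zero if $\eta$ is small.

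**(b)** *The degrees on any path of at most $2\ell_0$ nodes sum to $O(\log n)$, and $S_v=O(\log n)$ for all $v$.* For some $s>0$ we have $\sum_vd_v^2e^{sd_v}=O(n)$. Weight each path or star by $e^{s\sum d_v}$, with the sum taken over its nodes. The expected total weight is $n^{O(1)}$, and Markov's inequality gives the claim.

**(c)** Call $v$ a *candidate* if $d_v\ge\Delta-(\log\log n)^2$. *The ball of radius two around every candidate $v$ is a tree whose other nodes have degrees at most $\Delta^{0.01}$, and $|S_v-\kappa d_v|\le\Delta^{0.6}$. Moreover, $S_o\ge S_v+\Delta^{0.2}$ for every $v\ne o$ of degree $\Delta$.*

To prove (c), note that lowering a degree threshold near $\Delta$ by one multiplies its tail probability by $O(\Delta^a)$. There are therefore at most $\exp[O((\log\log n)^3)]$ candidates. Their neighborhoods involve $n^{o(1)}$ half-edges, and the empirical excess degree distribution is within $n^{-1/3}$ of $q_k=(k+1)p_{k+1}/c$ in total variation. So these neighborhoods can be coupled whp with independent branching trees having offspring distribution $q_k$. Exponential tail bounds and a union bound give the first assertion.

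For the second, let $S$ be a sum of $\Delta$ independent variables with law $q_k$. Cramér's theorem [15] says that its tail probabilities are asymptotic to the Gaussian ones for deviations $o(\Delta^{2/3})$. Hence

$$
\frac{P(S>s+\Delta^{0.2})}{P(S\ge s)}\to1
$$

uniformly for $|s-\kappa\Delta|\le\Delta^{0.6}$. Given that the second largest of several independent copies of $S$ equals $s$, the largest exceeds $s+\Delta^{0.2}$ with probability at least this ratio. This proves (c).

### B. Size of the messages

By Eqs. (7) and (10) we have $x\ge\sqrt\Delta$ and $x\sim\sqrt\Delta$.

**Lemma 3.** *Whp $\Lambda(G')<x$ and*

$$
xR_v\le1+Cd_v/\Delta.\tag{11}
$$

*The only exceptions occur for light tails, at nodes within distance three of a rival, where $xR_v\le x^4$.*

*Proof.* For power laws, Eq. (7) gives $\Lambda(G')\le(1-1/C)x$, and Eq. (2) applies.

For light tails, remove all copies of rivals from the cover of $G'$. Denote quantities on the remaining forest by a superscript 0. Equation (7) gives $\|\mathbf A^0\|\le0.95x$, so

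$$
R^0_v\le20/x,\qquad xR^0_v\le1+400d_v/x^2,
$$

where $d_v$ may be replaced by $d_v-1$ at a neighbor of a rival.

Let $\mathbf K$ be the adjacency block joining the removed nodes to this forest. The Schur complement on the removed nodes is $x-\mathbf K^T(x-\mathbf A^0)^{-1}\mathbf K$. By (a), its off-diagonal part involves only powers of $\mathbf A^0$ of order at least $r-2$, so that part has norm at most $C\Delta\,0.95^r\le n^{-\eta}$. Its diagonal entry at a copy of the rival $v$ is $x-\Sigma_v$, where $\Sigma_v=\sum_{w\in N_v}R^0_w$.

If $v$ is not a candidate, then (b) gives

$$
x\Sigma_v\le d_v+400S_v/x^2\le\Delta-1.
$$

If $v$ is a candidate, then Eq. (1) and (c) give $xR_w^0\le1+(d_w-1)/x^2+O(\Delta^{-1.98})$ for each neighbor $w$, so

$$
x\Sigma_v\le d_v+S_v/x^2+O(\Delta^{-0.98}).
$$

On the other hand, $x-\tilde{\mathbf A}$ is nonnegative on the ball of radius two about a copy of $o$. Therefore

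$$
x^2\ge\sum_{w\in N_o}\frac1{1-(d_w-1)/x^2}\ge\Delta+\frac{S_o}{x^2}.
$$

Using (c), we conclude that $x^2-x\Sigma_v\ge\Delta^{-0.9}$ for every rival. The Schur complement is thus at least $x^{-3}$. This proves that $\Lambda(G')<x$, that $R_v\le x^3$ at rivals, and that at every other node

$$
R_v\le R^0_v+x^3\bigl\|\mathbf K^T(x-\mathbf A^0)^{-1}\delta_v\bigr\|^2.
$$

The entry of this vector at a removed node at distance $j$ from $v$ is at most $(20/x)^j$. At most one removed node lies within distance $r/2$, and the others together contribute at most $n^{-\eta}$, as before. Hence $R_v\le x^3$ always, and $R_v\le R_v^0+O(x^{-5})$ if no rival lies within distance three. ∎

A nonbacktracking walk in $G'$ with $m$ nodes lifts to a path in the cover. By (a) it meets $O(1+m/r)$ exceptional nodes, so the product of the $R_v$ along it is at most $x^C(C/x)^m$.

Together with Eq. (9), this shows that the total weight of all walks in $G'$ is finite. Thus $\lambda_1(G')<x$, which is Eq. (3). Since $n^2C^{\ell_0}=x^{o(\ell_0)}$, it also shows that

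$$
\sum_{|\gamma|>1.5\ell_0}t_\gamma\le x^{-1.4\ell_0}.\tag{12}
$$

### C. Cycles through the hub

Consider a connected subgraph containing a prescribed node of degree $\Delta$, with $m$ edges, $k\in\{1,2\}$ independent cycles, and no leaves except possibly that node. The number of shapes is polynomial in $m$, and each has $O(\kappa^m(\Delta^2/n)^k)=O(\kappa^{m-k\ell_0})$ expected copies.

There are $n^{o(1)}$ nodes of degree $\Delta$. So whp $o$ lies in no such subgraph with $k=2$ and $m\le1.5\ell_0$, or with $k=1$ and $m\le0.75\ell_0$. By the same count for paths, no other node of degree $\Delta$ lies within distance $0.75\ell_0$ of $o$.

It follows that every excursion of length at most $1.5\ell_0$ is either a cycle or a *lollipop*, meaning a walk that goes out along a path, once around a cycle, and back along the path.

Now condition on the partners of all half-edges at nodes of degree $\Delta$. This determines $o$ and leaves a uniform pairing of the other half-edges, $S_o$ of which belong to neighbors of $o$. A cycle of length $\ell$ through $o$ joins two of these by a path with $\ell-3$ interior nodes. The expected number that avoid the other nodes of degree $\Delta$ is at most $(1+o(1))\mu_\ell$, where

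$$
\mu_\ell=\frac{\Delta^2\kappa^{\ell-1}}{2cn}\sim\frac{S_o^2\kappa^{\ell-3}}{2M}.\tag{13}
$$

A lollipop of length $\ell$ whose stem has length $i$ uses $\ell-i$ edges. Its junction contributes a factor $o(\Delta)$ in place of one factor $S_o$. This follows from Eq. (10) if $i=1$, and from $\sum_vd_v^3/M=o(\Delta)$ otherwise. Summing over $i$, the expected number of lollipops is $o(\kappa^{\ell-\ell_0})$. By Markov's inequality, whp

$$
\#\{\gamma:|\gamma|=\ell\}\le\Delta(2\kappa)^{\ell-\ell_0}\quad\text{for all }\ell_0\le\ell\le1.5\ell_0.\tag{14}
$$

Fix a positive integer $\omega$, and call an excursion *short* if its length is at most $\ell_0+\omega$.

**Lemma 4.** *Whp all short excursions are cycles, no two of these cycles meet away from $o$, and none contains a large node other than $o$. The numbers of these cycles with lengths $\ell_0-\omega,\dots,\ell_0+\omega$ are asymptotically independent Poisson variables with means $\mu_\ell$. A shorter cycle occurs with probability $O(\kappa^{-\omega})+o(1)$.*

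*Proof.* The estimates above exclude short lollipops and give the last statement. Call a short cycle through $o$ *plain* if it contains no other large node and only two neighbors of $o$. Whp all short cycles are plain. Indeed, a large node has probability $O(\ell_0\zeta)$, and a third neighbor would create one of the excluded subgraphs with two cycles.

Forbidding large nodes, neighbors of nodes of degree $\Delta$, and $O(\log n)$ previously used nodes changes $\kappa$ by $o(1/\log n)$. So the expected number of ordered tuples of plain cycles with prescribed lengths in the stated range, meeting only at $o$, is asymptotic to the product of the corresponding $\mu_\ell$.

Condition on the presence of a bounded number of plain cycles meeting only at $o$. Any other plain cycle that meets them away from $o$ consists of arcs of these cycles together with $k\ge1$ new paths. Each end of a new path attaches either at $o$, in at most $S_o$ ways, or at another specified node, in at most $\Delta/\log\Delta$ ways. The expected number with $k\ge2$ is at most

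$$
C\kappa^{\ell_0+\omega}\sum_{k\ge2}\bigl(C\ell_0^3\Delta^2/n\bigr)^k=o(1).
$$

If $k=1$, the ends lie at distances $i,j$ from $o$ along the given cycles, with $i+j>0$, and the new path has length at most $\ell_0+\omega-i-j$. The expected number is at most

$$
\frac{C\Delta^2}{n\log\Delta}\sum_{i,j}\kappa^{\ell_0+\omega-i-j}=o(1).
$$

Let $\mathcal E$ be the event that no two plain cycles meet away from $o$. Apply the last two estimates to a given tuple, and to that tuple with one further disjoint cycle added. The expected number of such further cycles is bounded, so $\mathcal E$ has conditional probability $1-o(1)$, uniformly in the tuple. This includes the empty tuple. The cycle counts multiplied by the indicator of $\mathcal E$ therefore have the joint factorial moments of independent Poisson variables, up to $o(1)$. The method of moments completes the proof. ∎

### D. Comparison of the weights

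An excursion with $|\gamma|\le1.5\ell_0$ satisfies $t_\gamma\le x^{C-|\gamma|}$. For power laws this follows from Eq. (11), because $C^{\ell_0}=x^{O(1)}$. For light tails, the nodes of the excursion lie on one path and are each visited at most twice. By (b), the factors in Eq. (11) then multiply to at most $\exp(C\log n/\Delta)=x^{O(1)}$, and the boundedly many exceptional nodes contribute another $x^{O(1)}$. With Eqs. (12) and (14) we obtain

$$
\sum_{|\gamma|>\ell_0+\omega}t_\gamma\le x^{C_1-\ell_0-\omega}\tag{15}
$$

for large $n$, where $C_1$ does not depend on $\omega$.

For the short cycles we need a sharper estimate. Whp there is a number $\tau\ge x$, the same for all of them, such that

$$
t_\sigma=\tau x^{-|\sigma|+o(1)}.\tag{16}
$$

For power laws this holds with $\tau=x$, since Eq. (11) and Lemma 4 give

$$
0\le\log\bigl(x^{|\sigma|-1}t_\sigma\bigr)\le C\ell_0/\log\Delta=O(1).
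$$

For light tails, whp no large node lies within distance four of a short cycle in $G'$, because the expected number of such configurations is $\Delta^{O(1)}\ell_0\zeta=o(1)$. Every message entering the cycle is then $(1+o(1))/x$ by Lemma 3. No edge at a node of the cycle has been erased, since that would again give a subgraph with two cycles. Equations (1) and (4) now yield

$$
\log\bigl(x^{|\sigma|-1}t_\sigma\bigr)=\frac{1+o(1)}\Delta\sum_{v\in\sigma\setminus o}(d_v-1).
$$

In the expected count of cycles, the interior nodes are weighted as independent samples with probabilities proportional to $d_v(d_v-1)$. By the law of large numbers, whp the sum equals $(\kappa_*+o(1))\ell_0$ for every short cycle, where $\kappa_*=\sum_kk^2q_k/\kappa$. Since $\ell_0/\Delta=O(\log x)$, Eq. (16) holds with $\tau=xe^{\kappa_*\ell_0/\Delta}$.

Now choose $\omega_0$ so that, with probability as close to one as we wish, at least two cycles through $o$ have length at most $\ell_0+\omega_0$. Then take $\omega>\omega_0+C_1+1$. The number of short cycles is bounded in probability, so Eqs. (15) and (16) verify the hypotheses of Lemma 2. This proves part 2 of Theorem 1. They also give $\sum_\gamma t_\gamma\le x^{C-\ell_0}$, which is smaller than any power of $1/n$. Part 1 follows from Lemma 1.

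It remains to calculate the probability. By Lemma 4, and letting $\omega\to\infty$, we may treat the cycle counts as independent Poisson variables with means $\mu_\ell$ for all $\ell\in\mathbb Z$.

Fix an even $\ell$ and put $y=\sum_{j<\ell}\mu_j=u\kappa^{\ell-1}$. The even lengths below $\ell$ have total mean $y/(\kappa+1)$, and $\mu_\ell=(\kappa-1)y$. The probability that the second shortest cycle has length $\ell$ and the shortest is even is

$$
e^{-y}\Bigl[1-(1+\mu_\ell)e^{-\mu_\ell}+\frac y{\kappa+1}\bigl(1-e^{-\mu_\ell}\bigr)\Bigr]=\varphi(y).
$$

Summing over even $\ell$ gives Eq. (8) and completes the proof of Theorem 1. ∎

## IV. Degrees with infinite variance

When $\alpha\le3$ the hub lies on many very short cycles, and the outcome is decided by a competition between triangles and squares.

**Theorem 2.** *Suppose $p_k$ has a power-law tail with $2<\alpha\le3$, and let $G$ be the erased configuration model. Then whp $\lambda_2<\Lambda$. If $\alpha>5/2$, whp $G$ is Ramanujan. If $\alpha<5/2$, whp $\lambda_n<-\Lambda$.*

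### A. Cycle counts

Put $\beta=\alpha-2$. Then $n$ is of order $\Delta^{1+\beta}$ and $\sum_vd_v^{1+\beta}=O(n\log n)$. Let $P_{uv}=\min(1,3d_ud_v/M)$. A given set of edges is present with probability at most $\prod P_{uv}$, as we see by ignoring those with $P_{uv}=1$ and applying the counting rule of Section II B to the rest. Since $\min(1,y)^2\le y^{1+\beta}$,

$$
\sum_{u,v}P_{uv}^2\le C\Delta^{1-\beta^2}\log^2n.
$$

The number $Z_\ell$ of cycles of length $\ell$ in $G$ has expectation at most $\operatorname{Tr}\mathbf P^\ell\le(\sum P_{uv}^2)^{\ell/2}$. So whp

$$
Z_\ell\le\theta^\ell\ \text{ for all }\ell\ge3,\qquad\theta=\Delta^{(1-\beta^2)/2}\log^2n.\tag{17}
$$

Let $T$ be the number of triangles through $o$. We claim that whp

$$
S_o\le\Delta^{1+\beta-\beta^2+o(1)},\qquad T=\Delta^{1+\beta-2\beta^2+o(1)}.\tag{18}
$$

The expectations of $S_o$ and $T$ are at most $\sum_vP_{ov}d_v$ and $3(\sum_vP_{ov}d_v)^2/M$ respectively. The inequality $\min(1,y)\le y^\beta$ then gives both upper bounds.

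For the lower bound on $T$, pair the half-edges of $o$ first, and keep only the neighbors of degree at most $k_*=n/(\Delta\log n)$. The mean excess degree that one half-edge contributes in this way is of order $k_*^{1-\beta}$ if $\beta<1$, and of order $\log n$ if $\beta=1$. The total is concentrated because $k_*=o(\Delta)$, and repeated neighbors account for a fraction $O(\Delta k_*/M)=o(1)$ of it.

The number $Y$ of unpaired half-edges on these neighbors therefore satisfies both $Y^2/M\to\infty$ and $Y^2/M\ge\Delta^{1+\beta-2\beta^2-o(1)}$. By Chebyshev's inequality they form $(1+o(1))Y^2/2M$ edges among themselves. Erasure removes an expected fraction $O(k_*^2/M+k_*/Y)=o(1)$ of these, and each surviving edge makes a triangle with $o$. This proves Eq. (18).

Next we verify Eq. (3). We use two standard facts about the matching polynomial $\mathcal M(H,y)$ of a graph $H$ [16]. First,

$$
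\det(y-\mathbf A')=\sum_{\mathcal C}(-2)^{k(\mathcal C)}\mathcal M(G'\setminus\mathcal C,y),
$$

where $\mathcal C$ runs over unions of $k(\mathcal C)\ge0$ disjoint cycles. Second, $\mathcal M(H\setminus v,y)/\mathcal M(H,y)$ is the diagonal resolvent element at the root of the tree of self-avoiding paths from $v$.

That tree is a subtree of the cover. So for $H\subseteq G'$ and $y\ge\Lambda(G')+2\theta$, the ratio lies in $(0,1/2\theta]$. By Eq. (17),

$$
\Bigl|\frac{\det(y-\mathbf A')}{\mathcal M(G',y)}-1\Bigr|\le\exp\Bigl(2\sum_{\ell\ge3}2^{-\ell}\Bigr)-1<1.
$$

The determinant does not vanish for these $y$, so $\lambda_1(G')\le\Lambda(G')+2\theta$.

Erasure removes on average $O(\Delta\sum_vd_vP_{ov}/M+\Delta^2/M)=o(\Delta)$ edges at $o$, so its actual degree is $D\sim\Delta$. Since $\theta=o(\sqrt\Delta)$, Eq. (7) gives

$$
\lambda_1(G')\le(1-1/C)\sqrt D,\qquad\sqrt D\le x\sim\sqrt\Delta.\tag{19}
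$$

Thus Eq. (3) holds and $\lambda_2<\Lambda$. In addition, the resolvents at $x$ of $G'$, of its subgraphs, and of its cover all have norm at most $C/x$.

### B. Exponents above 5/2

Triangles contribute at most $-2T/x^2$ to the left side of Eq. (6). Longer cycles through $o$ have total weight at most

$$
\sum_{\ell\ge4}2\theta^\ell(C/x)^{\ell-1}\le C\theta^4/x^3.
$$

Every other excursion repeats a node of $G'$. Any walk that reduces to it therefore contains a closed subwalk that cannot be shrunk to a point. Take a shortest such subwalk, based at $v$ say. It does not visit $v$ in between, and it leaves and returns through different neighbors. Erasing the loops from its interior leaves a cycle through $v$, and the loops erased at each node have total weight at most $C/x$.

With $\boldsymbol\phi=(x-\mathbf A')^{-1}\mathbf b$, these excursions thus have total weight at most

$$
\sum_v\phi_v^2\sum_{\sigma\ni v}2(C/x)^{|\sigma|-1}\le\frac{C\theta^3}{x^2}\max_v\phi_v^2,
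$$

where $\sigma$ runs over cycles of $G'$. The entry $(\mathbf A'\mathbf b)_v$ counts the common neighbors of $v$ and $o$, so $\|\mathbf A'\mathbf b\|^2\le S_o+2Z_4$. From $x\boldsymbol\phi=\mathbf b+(x-\mathbf A')^{-1}\mathbf A'\mathbf b$ we get

$$
\phi_v^2\le C(x^2+S_o+\theta^4)/x^4.
$$

Inserting Eqs. (17) and (18) and adding the two contributions, we find

$$
x^2\sum_{|\gamma|\ge4}t_\gamma\le\Delta^{3/2-2\beta^2+o(1)}.
$$

If $\beta>1/2$ this is $o(T)$. The left side of Eq. (6) is then negative, and $G$ is Ramanujan.

### C. Exponents below 5/2

Let $\beta<1/2$ and suppose that $\lambda_n\ge-x$, so that $s_-\ge0$. For $|\lambda|<x$ we have

$$
\frac1{x+\lambda}\ge\frac1x-\frac\lambda{x^2}+\frac{\lambda^2}{2x^3},
$$

so Eq. (5) implies

$$
x^2\ge D-\frac{2T}x+\frac{\|\mathbf A'\mathbf b\|^2}{2x^2}.
$$

Two distinct nodes $u,v$ are nonadjacent with probability at most $\exp(-d_u\lfloor d_v/2\rfloor/M)$. Hence whp the two nodes of largest degree are both adjacent to every other node of degree at least $\Delta^\beta\log^2n$. There are $\Delta^{1-\beta^2-o(1)}$ such nodes, so $\|\mathbf A'\mathbf b\|^2\ge\Delta^{2-2\beta^2-o(1)}$. By Eq. (18) the triangle term is of smaller order, and we obtain

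$$
\Lambda^2\ge D+\Delta^{1-2\beta^2-o(1)}.\tag{20}
$$

We now show that $\Lambda$ is smaller than this. Put $E=(1+S_o/\Delta)\log n$ and $y=\sqrt{D+E}$. On the edges of $G'$, let $f^{uv}$ be the messages of $G'$ at $z=y(1-2/E)$. For $w\in N_o$, set

$$
f^{wo}=\frac{2y}E,\qquad f^{ow}=\frac1{y-\sum_{v\in N_w\setminus o}f^{wv}}.
$$

By Eqs. (2) and (19), all these numbers are positive, and all but the $f^{wo}$ are at most $C/y$. Therefore

$$
\sum_{w\in N_o}f^{ow}\le\frac Dy+\frac{CS_o}{y^3}\le y-\frac E{2y}.
$$

It follows that on every directed edge of $G$,

$$
\frac1{f^{uv}}+\sum_{w\in N_v\setminus u}f^{vw}\le y.
$$

The component of $o$ contains triangles, so its cover is infinite. Hang the cover from one of its ends, so that every node has a parent. For a finitely supported real vector $\psi$ and each parent $u$ with child $v$, use

$$
2\psi_u\psi_v\le f^{uv}\psi_u^2+\psi_v^2/f^{uv}.
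$$

Summing over edges gives $\Lambda\le y$, that is,

$$
\Lambda^2\le D+\Delta^{\beta-\beta^2+o(1)}.
$$

Since $\beta+\beta^2<1$, this contradicts Eq. (20). The proof of Theorem 2 is complete. ∎

## V. Examples

The function $\Phi$ of Eq. (8) is continuous, lies strictly between zero and one, and is periodic in $\log u$ with period $2\log\kappa$. Its Fourier coefficients are $1/(2\log\kappa)$ times the values of

$$
\int_0^\infty\varphi(y)y^{s-1}\,dy=\Gamma(s)\Bigl[1+\frac s{\kappa+1}-\kappa^{-s}\Bigl(1+\frac{\kappa s}{\kappa+1}\Bigr)\Bigr]
$$

at integer multiples of $\mathrm i\pi/\log\kappa$. At $s=\mathrm i\pi/\log\kappa$ this equals $(2+s)\Gamma(s)\ne0$, so $\Phi$ is never constant. Letting $s\to0$, the average of $1-\Phi$ over a period is

$$
\frac12+\frac{\kappa-1}{2(\kappa+1)\log\kappa},
$$

which tends to $3/4$ as $\kappa\to1$ and to $1/2$ as $\kappa\to\infty$.

For light tails, $u$ is asymptotic to a deterministic sequence whose logarithm tends to $-\infty$ in steps tending to zero. The probability of being Ramanujan therefore has no limit, and its limit points fill the range of $1-\Phi$.

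For power laws with $\alpha>3$, the ratio $\Delta/(Bn)^{1/(\alpha-1)}$ converges in law to $X^{-1/(\alpha-1)}$, where $X$ is exponential with mean one. Averaging over $X$ multiplies the Fourier coefficient at $s$ by $\Gamma(1+2s/(\alpha-1))$, which is nonzero. So again there is no limit.

Theorem 1 also covers the Erdős–Rényi graph with edge probability $c/n$ for fixed $c>1$. To generate that graph, take a Poisson number of edges with mean $-\tfrac12n^2\log(1-c/n)$, place their ends independently and uniformly, and erase. Given the degrees, this is the configuration model. Given their total, the degrees have the same multinomial law as independent Poisson degrees with that total.

By the local limit theorem, the law of the total has bounded density with respect to the Poisson law of mean $cn$ on every window $cn+O(\sqrt n)$. All our statements that hold whp therefore carry over, and

$$
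P(\text{Ramanujan})=1-\Phi\Bigl(\frac{(\log n/\log\log n)^2}{2c(c-1)n}\Bigr)+o(1),\qquad\kappa=c.
$$

For $c=5$, the value used in Fig. 4a of Ref. [1], this expression oscillates between about 0.56 and 0.85, with average 0.707. One period corresponds to multiplying $n$ by about 25. The result is asymptotic, and since its proof needs $\sqrt\Delta\gg c$ we would not expect it to be accurate at the network sizes in that figure.

Figure 4b of Ref. [1] uses the Barabási–Albert degree distribution, which has $\alpha=3$. By Theorem 2, the erased configuration model with independent degrees from that distribution is Ramanujan with probability tending to one.

## VI. Conclusions

We have asked whether the band edges given by message passing bound the nonleading eigenvalues of the network on which it is run. For the supercritical erased configuration models with light or power-law tails studied here, the upper edge is a bound with high probability. Whether the lower edge is a bound depends on the cycles through a single hub. For light tails and for $\alpha>3$ it depends only on the parities of the two shortest, and the resulting probability oscillates with network size. For $5/2<\alpha\le3$ the lower edge is a bound with high probability, and for $2<\alpha<5/2$ it fails with high probability.

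We have not decided the boundary case $\alpha=5/2$, nor the case of bounded, nonconstant degrees. In the latter $\Lambda$ stays bounded, so cycles of different lengths should carry comparable weights and the full norm in Eq. (6) would be needed. It would be interesting to know whether the probability of being Ramanujan then has a limit.
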